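# Metropolis sampling in a random landscape: localization threshold and optimal jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation of the random walk Metropolis algorithm can undergo a localization transition at a jump length $a^*$, beyond which it is limited by rejections alone. In several single-well examples, $a^*$ was found to coincide with the optimal jump length. We ask which feature of a disordered potential fixes these two lengths. We consider a Brownian (Sinai) potential in a one-dimensional box of size $L$, and jump densities proportional to $\exp(-|\eta/a|^k)$ with $1\le k\le\infty$. We prove that, in probability as $L\to\infty$, the transition occurs and both lengths are asymptotic to $\rho_L/(\ln L)^{1/k}$. Here $\rho_L$ is the largest distance separating a secondary minimum from lower ground. The ratio $L/\rho_L$ has an explicit law, with mean $\pi$. We then optimize over all symmetric jump densities. The smallest inverse spectral gap is, in probability, of order $\ln^3L$ if the density is chosen before seeing the potential, and of order $\ln L$ if it may depend on the potential.

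## I. Introduction

The Metropolis algorithm [1] samples a Boltzmann distribution by proposing random jumps and rejecting some of them. Its speed depends on the jump distribution, and above all on the jump amplitude $a$. Chepelianskii, Majumdar, Schawe and Trizac [2] showed that the relaxation can change nature at a critical amplitude $a^*$. Below $a^*$, the slowest mode is an ordinary eigenfunction. Above it, a continuum of modes attached to single points takes over, and the largest rejection probability sets the rate. In their single-well examples, $a^*$, when it exists, coincides with the optimal amplitude $a_{\rm opt}$; they had no general proof of this. Later work solved a box model [3], and found numerically that the coincidence can fail for two-peaked jumps [4]. The fate of the transition in a disordered landscape was left open in [2].

A disordered potential has valleys of all sizes, so it offers no obvious length to which $a$ should be tuned. Which length does the algorithm select? We answer this question for the Brownian potential of Sinai [5]. The answer is a quantity that geographers call isolation: the distance from a minimum to the nearest lower point. To leading order, the most isolated secondary minimum fixes both $a^*$ and $a_{\rm opt}$, whatever the barrier heights. The two lengths thus fluctuate from sample to sample, while their ratio tends to one. We also determine, up to constants, the fastest relaxation that any symmetric jump density can achieve.

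For nearest-neighbour jumps, the spectrum of Sinai's walk is well understood [6,7]. It is ruled by barriers, and the logarithm of the relaxation time is of order $\sqrt L$. General low-temperature theory [8] gives such Arrhenius exponents, but does not resolve the regime studied here, where they vanish. The equality between the leading eigenvalue and the largest rejection probability is known for the independence sampler [9,10], which in our setting means flat jumps covering the whole box. We use that case as a reference point. Other work on rough potentials concerns perturbations of a smooth potential or high-dimensional products [11,12]. The use of many jump scales at once is an established idea [13–15]. In particular, Dietzfelbinger, Rowe, Wegener and Woelfel [16] proved that $1/|\eta|$ jumps are optimal for a blind descent on a monotone landscape, with a hitting time of order $\ln^2L$. We find that the same jumps are optimal for sampling a Brownian potential, with a different exponent that comes from rare valleys.

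Section II fixes the formalism. Section III locates the transition in a deterministic rough potential, and Section IV gives its statistics in the Brownian case. Section V treats arbitrary jump densities, and Section VI concludes. The proofs are given in four appendices.

## II. Master equation and relaxation time

A particle is confined by hard walls to an interval $\Omega$, in a continuous potential $V$ with $\min V=0$. We write $p_x=e^{-\beta V(x)}$ and $Z=\int_\Omega p$. Jumps are drawn from a symmetric density $w$, and those that leave $\Omega$ are rejected. The acceptance and rejection probabilities at $x$ are

$$A(x)=1-R(x)=\int_\Omega w(y-x)\min(1,p_y/p_x)\,dy .\tag{1}$$

If $P_n$ is the density at time $n$, the Master equation for $\phi_n=P_n/p$ reads $\phi_{n+1}=F\phi_n$, with

$$(F\phi)(x)=R(x)\phi_x+\int_\Omega w(y-x)\min(1,p_y/p_x)\,\phi_y\,dy .\tag{2}$$

The operator $F$ is self-adjoint for the norm $\|\phi\|^2=\int p\phi^2$. The quadratic form of $1-F$ is

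$$D(\phi)=\frac12\iint w(x-y)\min(p_x,p_y)(\phi_x-\phi_y)^2\,dx\,dy .\tag{3}$$

The top $\Lambda$ of the relaxation spectrum, the gap $\gamma$ and the relaxation time $\tau$ are defined by

$$\frac1\tau=\gamma=1-\Lambda=\inf_{\phi\ \rm nonconstant}\ \frac{D(\phi)}{\min_c\|\phi-c\|^2}.\tag{4}$$

For bounded $w$, the integral term in (2) is compact and $R$ is continuous. By Weyl's theorem, the essential spectrum is then $[\min R,\max R]$. This is the singular continuum of [2], and it gives

$$\Lambda\ge\max R,\qquad\text{that is,}\qquad \gamma\le\min A .\tag{5}$$

We call the dynamics *localized* when equality holds, so that no relaxation eigenvalue lies above the continuum.

Negative eigenvalues are irrelevant when $w$ is non-increasing in $|\eta|$. Indeed, write $\min(p_x,p_y)=\int_0^1 \mathbf 1_{p_x>t}\mathbf 1_{p_y>t}\,dt$ as in [17], and apply Plancherel's identity to $\phi\mathbf 1_{p>t}$. This gives $F\ge\inf\hat w>-1/4$, whereas $R\ge1/2$ at a wall.

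In Sections III and IV we use the jump densities

$$w(\eta)=\frac{c_k}{a}\,g(\eta),\qquad g(\eta)=e^{-|\eta/a|^k},\qquad c_k=\frac1{2\Gamma(1+1/k)},\qquad 1\le k\le\infty ,\tag{6}$$

where $k=\infty$ means $g=\mathbf 1_{|\eta|<a}$. The values $k=1,2,\infty$ give the exponential, Gaussian and flat jumps of [2]. At fixed $k$, we let $a^*$ be the infimum of the localized amplitudes, and $a_{\rm opt}$ any amplitude that minimizes $\tau$.

## III. Localization and optimality in a rough potential

We say that $V$ on $\Omega=[0,1]$ is *rough with exponent* $H\in(0,1)$ if two conditions hold.

1. It has at least two local minima, and no two of them have the same value (endpoints included). In particular, the global minimum is reached at a single point $x_0$.
2. Whenever $0<H_-<H<H_+$, there are constants $c,C>0$ such that

$$|V(x)-V(y)|\le C|x-y|^{H_-},\qquad V(x)\ge c\,|x-x_0|^{H_+}.\tag{7}$$

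The *isolation length* of $V$ is

$$\rho=\sup_{x\ne x_0}\ \operatorname{dist}\big(x,\{y:V(y)<V(x)\}\big)\in(0,1].\tag{8}$$

We also introduce the thermal width of the deepest valley and a threshold amplitude,

$$\xi=\beta^{-1/H},\qquad a_\beta=\frac{\rho}{[\ln(1/\xi)]^{1/k}}.\tag{9}$$

For flat jumps, $a_\beta=\rho$.

**Theorem 1.** *Fix a rough potential, $k\in[1,\infty]$ and $\epsilon\in(0,1)$. For all sufficiently large $\beta$, statements (a) and (b) hold.*

*(a) For every $a\le(1-\epsilon)a_\beta$, we have $\gamma\le\xi^{\epsilon/4}\min A$. Thus $\Lambda$ is an isolated eigenvalue above the continuum.*

*(b) For every $a\ge(1+\epsilon)a_\beta$, the dynamics is localized, and*

$$\Lambda=\max R=R(x_0)=1-\int_0^1w(y-x_0)\,e^{-\beta V(y)}\,dy .\tag{10}$$

*Moreover, $\Lambda$ is not an eigenvalue. For normalized mean-zero functions that approach the infimum in (4), the weight $p\phi^2$ concentrates at $x_0$.*

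*(c) As $\beta\to\infty$,*

$$\frac{a^*}{a_\beta}\to1,\qquad \frac{a_{\rm opt}}{a_\beta}\to1,\qquad \tau(a_{\rm opt})\,\frac{c_kZ}{a_\beta}\to1 .\tag{11}$$

Equation (10) is an exact identity at finite $\beta$. The proof is given in Appendices A and B.

The threshold reflects a competition between two valleys. A particle at $x_0$ moves only when a jump lands within about $\xi$ of $x_0$, which has probability about $\xi/a$. A particle in the most isolated secondary valley needs a jump longer than $\rho$, which has probability about $e^{-(\rho/a)^k}$. These two rates cross near $a_\beta$. The main work is to show that, past the crossing, no discrete mode survives above the continuum, however weakly bound. Roughness is used here: it makes $\int dx/V(x)$ converge.

## IV. Statistics of the optimal jump in a Brownian potential

Let now $U$ be a standard Brownian motion on $[0,L]$, with $V=U-\min U$ and $\beta=1$. Another temperature or disorder strength would only change the unit of length. Let $\rho_L$ be the isolation length of $U$.

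In law, $U(Lx)=\sqrt L\,W(x)$, with $W$ a Brownian motion on $[0,1]$. The model is therefore that of Section III with $\beta=\sqrt L$. Almost surely, $W-\min W$ is rough with $H=1/2$, so that $\xi=1/L$.

**Theorem 2.** *Fix $k\in[1,\infty]$, and put $a_L=\rho_L/(\ln L)^{1/k}$. For each $\epsilon\in(0,1)$, with probability tending to one as $L\to\infty$, the dynamics is localized for all $a\ge(1+\epsilon)a_L$ and for no $a\le(1-\epsilon)a_L$. In probability,*

$$\frac{a^*}{a_L}\to1,\qquad\frac{a_{\rm opt}}{a_L}\to1,\qquad\tau(a_{\rm opt})\,\frac{c_kZ}{a_L}\to1 .\tag{12}$$

*Both $Z$ and $1/Z$ are bounded in probability. For every $L$ and $s>0$,*

$$\big\langle e^{-sL/\rho_L}\big\rangle=1-\frac{\pi s}{\big(e^{-s}+\sqrt{\pi s}\,\operatorname{erf}\sqrt s\,\big)^2},\qquad\text{so that}\qquad\Big\langle\frac L{\rho_L}\Big\rangle=\pi .\tag{13}$$

The proof is given in Appendix C. For flat jumps, the optimal amplitude is a random fraction of the box, and the limit law of $L/a_{\rm opt}$ has mean $\pi$.

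The distribution (13) has appeared before in another role. It is the law of the spacing between successive points at which a Brownian path is lowest within distance one, studied by Leuridan [18] and by Pitman and Tang [19]. Our derivation borrows the inclusion–exclusion method of [18].

The usual rule of accepting half of the moves fails in this landscape. Since $\min(p_x,p_y)\le\sqrt{p_xp_y}$, the mean acceptance probability obeys

$$\frac1Z\int pA\le\frac{c_k}{aZ}\Big(\int\sqrt p\Big)^2 ,\tag{14}$$

and $\int\sqrt p$ is bounded in probability (Appendix C). At the optimum, the acceptance is therefore at most of order $(\ln L)^{1/k}/L$, and $\tau$ is of order $L/(\ln L)^{1/k}$. An acceptance of 50% forces $a$ to stay bounded in probability. By Eq. (A5) below, $\ln\tau$ is then at least of order $\sqrt L$.

## V. The fastest jump distributions

We keep the Brownian potential and let the whole function $w$ vary. A user who does not know the landscape must choose $w$ independently of $U$. We compare this situation with one where $w$ is tailored to the sample. Put $\ell=\ln(1+L)$ and

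$$w_L(\eta)=\frac{\mathbf 1_{|\eta|\le L}}{2\ell\,(1+|\eta|)} .\tag{15}$$

**Theorem 3.** *For every $\epsilon>0$ there are $C$ and $L_0$ such that, for $L\ge L_0$, each of the following events has probability at least $1-\epsilon$.*

*(a) With the jumps $w_L$, we have $\tau\le C\ell^3$ and $\min A\ge1/(C\ell^2)$.*

*(b) With any given symmetric density $w$, which may depend on $L$ but not on $U$, we have $\tau\ge\ell^3/C$.*

*(c) The infimum of $\tau$ over all symmetric densities, at given $U$, lies between $\ell/C$ and $C\ell$.*

The proof is given in Appendix D. By (a) and (b), the jumps $w_L$ give $\gamma<\min A$ with probability tending to one. Optimizing the amplitude of the shapes (6) thus leads to the localization threshold, while the much faster shape (15) is not localized.

The exponent 3 can be understood as follows. A valley at height $h$ usually lies at a distance of order $h^2$ from the global minimum. In each octave of $h$, there is a probability of order $\theta^{-1/2}$ to find one at distance $\theta h^2$. Among $\ell$ octaves, the worst valley therefore has $\theta\sim\ell^2$. An escape from it needs a jump of the right scale, which has probability $1/\ell$. That jump must also hit a target of relative size $1/\theta$. Knowing the landscape removes this second cost.

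## VI. Conclusions

In a one-dimensional Brownian potential, the localization transition exists for the jumps (6), and its threshold is asymptotically the optimal amplitude. Both are set by the isolation length, whose law is explicit. With the amplitude tuned, the relaxation time is of order $L/(\ln L)^{1/k}$. With the shape tuned as well, it is of order $\ln^3L$, or $\ln L$ if the sample is known.

We have proved that $a_{\rm opt}/a^*\to1$. We have not proved that the two are equal at finite $L$, nor that the transition occurs only once inside the window $(1\pm\epsilon)a_L$. The structure of this window remains open, as do power-law jumps and random fields in higher dimension.

## Appendix A: Rough potentials and the delocalized phase

In Appendices A and B, we write $u=|x-x_0|$ and $q=1-p$. Positive constants $c,C$ may depend on $V$, $k$, $\epsilon$ and the auxiliary exponents. The notation $X\lesssim Y$ means that, for every $\delta>0$, we have $X\le\beta^\delta Y$ for all large $\beta$, uniformly in the amplitudes, points and functions considered.

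### 1. The deepest valley

By (7), $p/q\le1/(e^{c\beta u^{H_+}}-1)$, which is integrable at $u=0$ if $H_+<1$. Rescaling $u$ and taking $H_+$ close to $H$ gives

$$\int u^j\,\frac pq\,dx\lesssim\xi^{1+j},\qquad j=0,1,2 .\tag{A1}$$

For small $v>0$, there is a point where $V=3v/2$. Hölder continuity around this point gives

$$|\{v\le V\le2v\}|\ge c\,v^{1/H_-}.\tag{A2}$$

Taking $H_+=1$ in (7) gives $V\ge cu$. The set $\{1\le\beta V\le2\}$ thus lies in the core $I=\{u\le\beta^{-1/2}\}$. With $Y=\int_Ipq$, Eqs. (A1) and (A2) yield

$$\xi\lesssim Y\le\int_Ip\le Z\lesssim\xi .\tag{A3}$$

### 2. Downhill moves far from the minimum

There are $\delta>0$ and finitely many intervals, of length at least $\delta$, with the following property. Every $x$ with $u\ge\rho/5$ can be assigned one of them, $T(x)$, so that

$$|x-y|\le(1+\epsilon/2)\rho\quad\text{and}\quad\delta\le V(y)\le V(x)-\delta\qquad\text{for all }y\in T(x).\tag{A4}$$

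Indeed, the set of $y$ with $V(y)<V(x)$ and $|x-y|<(1+\epsilon/2)\rho$ is relatively open, and it is non-empty by (8). It contains a closed interval of positive length that avoids $x_0$. The same interval serves a neighbourhood of $x$, and we conclude by compactness.

### 3. Proof of Theorem 1(a)

Let $0<r<r'<\rho$. By (8), some $x_1\ne x_0$ lies at a distance greater than $r'$ from all lower points. Since local minima have distinct values, $V(y)>V(x_1)$ whenever $0<|y-x_1|\le r'$.

Let $J=\{x\in\Omega:|x-x_1|\le r'-r\}$ and $Z_J=\int_Jp$. There is $c>0$ such that, for $x\in J$ and $y\notin J$, either $|x-y|>r$ or $V(y)\ge V(x_1)+2c$. Hence

$$D(\mathbf 1_J)\le Z_J\int_{|\eta|>r}w+e^{-\beta(V(x_1)+2c)} .$$

By continuity, $Z_J\ge C^{-1}e^{-\beta(V(x_1)+c)}$. Also $Z_J\le e^{-\beta V(x_1)}\le Z/2$ for large $\beta$, so the denominator in (4) is at least $Z_J/2$. Finally, $(s+t)^k\ge s^k+t^k$ gives $\int_{|\eta|>r}w\le g(r)$, which also holds for flat jumps. Therefore, for all $a$,

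$$\gamma\le2g(r)+Ce^{-c\beta}.\tag{A5}$$

Take $r=(1-\epsilon/2)\rho$ and $a\le(1-\epsilon)a_\beta$. Then $g(r)\le\xi^{1+\epsilon/2}$, so

$$\gamma\le3\,\xi^{1+\epsilon/2}.\tag{A6}$$

On the other hand, $p_y/p_x\ge1/e$ when $|y-x|\le s=(C\beta)^{-1/H_-}$. At least one of $[x-s,x]$ and $[x,x+s]$ lies in the box. Since $a\le1$, we get $A(x)\ge e^{-1}\int_0^sw\ge cs$. Thus $\min A\gtrsim\xi$, and (a) follows from (A6).

## Appendix B: The localized phase

Let $a\ge(1+\epsilon)a_\beta$, so that $1/a\lesssim1$. Take $\phi\ne0$ with $\int p\phi=0$, and put

$$N=\int pq\,\phi^2,\qquad N_{\rm out}=\int_{\Omega\setminus I}p\,\phi^2 .$$

We shall prove that $D(\phi)>A(x_0)\|\phi\|^2$.

### 1. Splitting the quadratic form

We use the identity $\min(p_x,p_y)=p_xp_y+\min(p_x,p_y)\min(q_x,q_y)$. Define

$$S=\frac12\iint g(x-y)\min(p_x,p_y)\min(q_x,q_y)(\phi_x-\phi_y)^2,\qquad B(x)=\int g(x-y)\,p_y\,dy .$$

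Since $A(x_0)=w(0)B(x_0)$ and $\int p\phi=0$, we have

$$\frac{D(\phi)-A(x_0)\|\phi\|^2}{w(0)}=S+\int p_x\,[B(x)-B(x_0)]\,\phi_x^2+\iint[1-g(x-y)]\,p_xp_y\phi_x\phi_y .\tag{B1}$$

When $g\equiv1$, the last two terms vanish, and we recover the result of [9]. In general, we show that $S$ dominates their negative part.

For the last term, use $0\le1-g(x-y)\le(u_x+u_y)/a$. By Cauchy–Schwarz and (A1), its modulus is at most

$$\frac2a\int up|\phi|\int p|\phi|\le\frac{2N}a\Big(\int\frac{u^2p}q\int\frac pq\Big)^{1/2}\lesssim\xi^2N .$$

For the middle term, we have $|B(x)-B(x_0)|\lesssim\xi u$ on $I$. For finite $k$, this holds because $g$ is Lipschitz with constant $C/a$, and $Z\lesssim\xi$. For flat jumps, the two windows of integration differ by a set of length at most $2u$. This set is at distance at least $\rho/2$ from $x_0$, where $p\le e^{-c\beta}$.

Next, $q\ge\frac12\min(1,c\beta u)$ gives $u\le2\beta^{-1/2}q$ on $I$. Outside $I$, we simply use $B(x)-B(x_0)\ge-Z$. Since $\xi\le\beta^{-1/2}$, the right side of (B1) is at least $S-E$, where

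$$0\le E\lesssim\xi\beta^{-1/2}N+\xi N_{\rm out}.\tag{B2}$$

### 2. Outside the core

We assign to each $x\notin I$ a set $T(x)$ such that, for some fixed $\alpha<1$ and all $y\in T(x)$,

$$g(x-y)\,|T(x)|\ge\xi^\alpha,\qquad q_y\ge\tfrac12,\qquad p_x\le e^{-c\sqrt\beta}\,p_y .\tag{B3}$$

If $u\ge\rho/5$, take the interval in (A4). By (9), $g(x-y)\ge\xi^{(1+\epsilon/2)/(1+\epsilon)}$ there, and (B3) follows.

If $\beta^{-1/2}<u<\rho/5$, take $T(x)=\{\beta^{-2/3}\le V\le2\beta^{-2/3}\}$. By (A2), $|T(x)|\gtrsim\xi^{2/3}$. This set shrinks to $x_0$, so $|x-y|\le\rho/4$ and $g(x-y)\ge\xi^{1/4}$. Since $2/3+1/4<1$ and $V(x)\ge c\beta^{-1/2}$, we obtain (B3) again.

Now average the inequality

$$p_x\phi_x^2\le2p_x(\phi_x-\phi_y)^2+2p_x\phi_y^2\tag{B4}$$

over $y\in T(x)$, and integrate over $x\notin I$. Each unordered pair occurs at most once, because $V(y)<V(x)$. Also $|T(x)|\ge\xi$. By (B3),

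$$N_{\rm out}\le4\xi^{-\alpha}S+4\xi^{-1}e^{-c\sqrt\beta}N .\tag{B5}$$

### 3. Inside the core

Let $m=Y^{-1}\int_Ipq\phi$ and $G=\int_Ipq(\phi-m)^2$. On $I\times I$ we have $g\ge1/2$. Each minimum in $S$ is at least the corresponding product, so

$$S\ge\frac14\iint_{I\times I}p_xq_x\,p_yq_y\,(\phi_x-\phi_y)^2=\frac12\,YG .$$

Hence $G\lesssim S/\xi$. The constraint $\int p\phi=0$ gives

$$|m|\int_Ip\le\int_Ip|\phi-m|+\int_{\Omega\setminus I}p|\phi|\le\Big(G\int\frac pq\Big)^{1/2}+(ZN_{\rm out})^{1/2}.$$

By (A1) and (A3), $m^2Y\lesssim G+N_{\rm out}$. It follows that

$$N\le G+m^2Y+N_{\rm out}\lesssim S/\xi+N_{\rm out}.$$

Insert (B5), and absorb its last term into the left side. We obtain

$$N\lesssim S/\xi,\qquad N_{\rm out}\lesssim\xi^{-\alpha}S .\tag{B6}$$

### 4. Proof of Theorem 1(b) and (c)

By (B2) and (B6), $E\lesssim(\beta^{-1/2}+\xi^{1-\alpha})S$. Thus $E\le S/2$ for large $\beta$, and

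$$D(\phi)-A(x_0)\|\phi\|^2\ge\tfrac12w(0)S\ge w(0)\,\xi^2\int pq\,\phi^2 .\tag{B7}$$

Hence $\gamma\ge A(x_0)$. Together with (5), this proves (10). The function $q$ is continuous and vanishes only at $x_0$. Equation (B7) therefore excludes an eigenfunction at $\Lambda$, and forces minimizing sequences to concentrate at $x_0$. This proves (b), and with (a) it gives $a^*/a_\beta\to1$.

For every amplitude, (5) gives $\gamma\le A(x_0)\le c_kZ/a$. In the range of (b),

$$0\le Z-B(x_0)\le\frac1a\int up\lesssim\xi^2,$$

so $\gamma=(1-o(1))\,c_kZ/a$ there. Consequently, the gap at $a=(1+\epsilon)a_\beta$ exceeds the gap at every $a\ge(1+2\epsilon)a_\beta$. By (A3) and (A6), it also exceeds the gap at every $a\le(1-\epsilon)a_\beta$.

The gap is continuous in $a$, since replacing $w$ by $w'$ changes $D(\phi)$ by at most $2\|w-w'\|_1\|\phi\|^2$. So $a_{\rm opt}$ exists and lies between $(1-\epsilon)a_\beta$ and $(1+2\epsilon)a_\beta$. Moreover,

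$$\frac{1-o(1)}{1+\epsilon}\le\gamma(a_{\rm opt})\,\frac{a_\beta}{c_kZ}\le\frac1{1-\epsilon}.$$

Letting $\epsilon\to0$ proves (c).

## Appendix C: The Brownian potential

### 1. The landscape seen from its minimum

We use three classical results. A Bessel process means the norm of a three-dimensional Brownian motion started at the origin.

* Given the position of the minimum of $U$, the two sides of $V$ are independent Brownian meanders [20].
* A meander of length $t$ has density $\sqrt{\pi t/2}/X(t)$ with respect to a Bessel process $X$ on $[0,t]$ [21].
* The excursions of a Bessel process above its future infimum form a Poisson process. Their level $h$ and duration $\zeta$ have intensity $dh\,d\zeta/\sqrt{2\pi\zeta^3}$. Given $\zeta$, an excursion is the norm of a three-dimensional Brownian bridge. This is Pitman's theorem [22], combined with Itô's excursion theory [23, Ch. XII].

Condition on the position of the minimum, and move it to the origin. After a reflection, $\Omega=[-L_-,L_+]$ with $L_+\ge L/2$. Let $\mathbb Q$ be the law under which $V$ is the restriction to $\Omega$ of a two-sided Bessel process $X$. Since $\langle t/X(t)^2\rangle=1$, Cauchy–Schwarz gives, for any event $\mathcal E$,

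$$\mathbb P(\mathcal E)\le\frac\pi2\,\mathbb Q(\mathcal E)^{1/2}.\tag{C1}$$

It therefore suffices to bound failure probabilities under $\mathbb Q$, uniformly in $L_\pm$.

Let $\sigma_h$ be the first $x>0$ with $X(x)=h$, and let $\lambda_h=\sup\{|x|:X(x)\le h\}$. Both scale as $h^2$. The variable $1/\sigma_1$ has all moments, by the Gaussian tail of the Brownian maximum. By Pitman's theorem, the last passage time on each side is distributed as a Brownian hitting time. Hence

$$\mathbb Q(\lambda_1>t)\le Ct^{-1/2}.\tag{C2}$$

By Borel–Cantelli, for $H_+>1/2$ and all large $j$, we have $\lambda_{2^{-j}}\le2^{-j/H_+}$ and $\lambda_{2^j}\le8^j$. The first bound gives the second inequality in (7). The other conditions for roughness with $H=1/2$ are standard properties of Brownian paths. The second bound gives $\int_{\mathbb R}e^{-X/2}<\infty$. Since also $Z\ge\min(\sigma_1,L/2)/e$, the variables $Z$, $1/Z$ and $\int\sqrt p$ are bounded in probability.

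Theorem 1 thus applies almost surely to $W-\min W$. Scaling gives all of Theorem 2 except (13).

### 2. The law of the isolation length

Consider a walk $U_0,\dots,U_n$ with independent, identically distributed steps of symmetric continuous law. Let $\rho^{(n)}$ be its isolation length, defined as in (8), with $\rho^{(0)}=0$. By the Sparre Andersen theorem [24], the walk stays above its starting point for $j$ steps with probability $b_j=\binom{2j}j4^{-j}$.

Fix $m\ge1$. Call a site an $m$-minimum if it is the lowest site within distance $m$, and let $M_n\ge1$ count such sites. Then $\rho^{(n)}\le m$ if and only if $M_n=1$.

Two $m$-minima are more than $m$ apart. The event that $i_1<\dots<i_l$ are all $m$-minima therefore splits into conditions on disjoint blocks of steps. Its probability is

$$b_{\min(i_1,m)}\;\omega(i_2-i_1)\cdots\omega(i_l-i_{l-1})\;b_{\min(n-i_l,m)},$$

for a function $\omega$ that we shall not need to compute. With $b(z)=\sum_{j\ge0}b_{\min(j,m)}z^j$ and $\hat\omega(z)=\sum_{r>m}\omega(r)z^r$, we obtain the identity of formal power series

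$$\sum_nz^n\Big\langle\binom{M_n}l\Big\rangle=b^2\,\hat\omega^{\,l-1}.$$

For $M\ge1$, we have $\sum_{l\ge1}(-1)^{l-1}\binom Ml=1$ and $\sum_{l\ge1}(-1)^{l-1}l\binom Ml=\mathbf 1_{M=1}$. The first identity gives $b^2/(1+\hat\omega)=1/(1-z)$. The second then gives

$$\sum_{n\ge0}z^n\,\mathbb P(\rho^{(n)}\le m)=\frac{b^2}{(1+\hat\omega)^2}=\frac1{(1-z)^2\,b(z)^2}.\tag{C3}$$

This law does not depend on the step distribution. As a check, $m=1$ gives $(n+1)2^{-n}$, the probability of a V-shaped walk.

Now take $U_i=W(i/n)$, and let $\rho$ be the isolation length of $W$. We claim that $\rho^{(n)}/n\to\rho$ almost surely. For the lower bound, take $r'$ and $x_1$ as in Appendix A.3. The lowest grid point within $r'$ of $x_1$ tends to $x_1$, so its isolation is at least $r'-o(1)$. For the upper bound, grid points with $u\ge\rho/5$ find a lower grid point in the intervals (A4). All other grid points lie within $\rho/4$ of the lowest one, which tends to $x_0$.

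Put $z=e^{-s/m}$ in (C3), divide by $m$, and let $m\to\infty$. The left side tends to $\int_0^\infty e^{-st}\,\mathbb P(1/\rho\ge t)\,dt$, by dominated convergence. Since $b_j\sim(\pi j)^{-1/2}$,

$$\sqrt m\,(1-z)\,b(z)\to s\int_0^\infty\frac{e^{-st}\,dt}{\sqrt{\pi\min(t,1)}}=\frac{e^{-s}+\sqrt{\pi s}\,\operatorname{erf}\sqrt s}{\sqrt\pi}.$$

Therefore

$$\int_0^\infty e^{-st}\,\mathbb P(1/\rho\ge t)\,dt=\frac{\pi}{\big(e^{-s}+\sqrt{\pi s}\,\operatorname{erf}\sqrt s\,\big)^2}.$$

This is equivalent to (13), and $s\to0$ gives the mean.

## Appendix D: Arbitrary jump densities

We work under $\mathbb Q$ unless stated otherwise. The notation $O_P(y)$ means $y$ times a quantity that is bounded in probability as $L\to\infty$.

### 1. A general upper bound on the relaxation time

For $j\ge1$, define

$$E_j=\{x\in\Omega:2^j\le X(x)<2^{j+1}\},\quad t_j=\min(\sigma_{2^{j-1}},L_+),\quad T_j=[0,t_j],\quad r_j=\frac{\lambda_{2^{j+1}}}{\sigma_{2^{j-1}}}\ge1 .$$

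The diameter of $E_j\cup T_j$ is at most $\min(2\lambda_{2^{j+1}},L)\le2r_jt_j$. With probability tending to one, $2<\max_\Omega X\le L$. We work on this event, so $E_j$ is empty for $j>2\ell$.

Each $r_j$ has the law of $\lambda_4/\sigma_1$. Restarting the right half of $X$ at $\sigma_1$ gives $\lambda_4\le\sigma_1+\lambda'$, where $\lambda'\le\lambda_4$ is independent of $\sigma_1$. Since $\langle\sigma_1^{-1/2}\rangle<\infty$, Eq. (C2) yields $\mathbb Q(r_j>t)\le Ct^{-1/2}$. A union bound and Borel–Cantelli then give

$$\max_{j\le2\ell}r_j=O_P(\ell^2),\qquad\sum_jr_j\,e^{-2^{j-1}}<\infty\quad\text{almost surely}.\tag{D1}$$

Suppose that $w\ge w_L/2$, and that $w(x-y)\ge\kappa/t_j$ for all $j$, $x\in E_j$ and $y\in T_j$. We claim that

$$\tau\le4/\kappa+O_P(\ell).\tag{D2}$$

For such $x$ and $y$, we have $p_x\le e^{-2^{j-1}}p_y$. Average (B4) over $T_j$, integrate over $E_j$, and sum over $j\ge J$. This gives

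$$\int_{\Omega\cap\{X\ge2^J\}}p\phi^2\le\frac2\kappa D(\phi)+\|\phi\|^2\sum_{j\ge J}4r_j\,e^{-2^{j-1}} .$$

By (D1), we can fix $J$, independent of $L$, so that the last sum is at most $1/2$ with probability as close to one as we wish.

On $I=\Omega\cap\{X<2^J\}$, we have $w(x-y)\ge1/[4\ell(1+2\lambda_{2^J})]$ and $\int_Ip\ge t_1/e$. Subtract a constant from $\phi$ so that $\int_Ip\phi=0$. Then

$$\int_Ip\phi^2=\frac1{2\int_Ip}\iint_{I\times I}p_xp_y(\phi_x-\phi_y)^2\le O_P(\ell)\,D(\phi).$$

Adding the last two inequalities proves (D2).

### 2. Proof of Theorem 3(a) and of the upper bound in (c)

For $w=w_L$, we may take $1/\kappa=2\ell\,(1/t_1+2\max_{j\le2\ell}r_j)$. By (D1) and (D2), $\tau=O_P(\ell^3)$.

For the acceptance, we return to $\mathbb P$ and put $s=c/\ell$ with $c$ small. By a union bound and the Gaussian tail of the Brownian maximum, with probability tending to one, $U$ varies by at most 1 on every interval of length $s$. Then $A(x)\ge e^{-1}\int_0^sw_L\ge s/(4e\ell)$ for all $x$. This proves (a).

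For the upper bound in (c), let $G_j=\{\pm(x-y):x\in E_j,\ y\in T_j\}$, and choose

$$w=\frac12w_L+\frac1{2\Sigma}\sum_{j\le2\ell}\frac{\mathbf 1_{G_j}}{t_j},\qquad\Sigma=\sum_{j\le2\ell}\frac{|G_j|}{t_j}.$$

We may take $1/\kappa=2\Sigma$, so it remains to show that $\Sigma=O_P(\ell)$.

Let $\nu_j\ge1$ be the length of the difference set $\{X\le2^{j+1}\}-[0,\sigma_{2^{j-1}}]$, divided by $\sigma_{2^{j-1}}$. Then $|G_j|/t_j\le4\nu_j$, also when $t_j=L_+$. By scaling, the $\nu_j$ share one law.

We have $\nu_1\le M(1+1/\sigma_1)$, where $M$ counts the intervals $[i,i+1]$, $i\in\mathbb Z$, that meet $\{X\le4\}$. From any starting point in $[0,4]$, the Bessel process has probability at least $c$ to stay above 4 forever after time one. By the strong Markov property, $M$ has a geometric tail. Thus $\langle\nu_1\rangle<\infty$, and Markov's inequality gives $\Sigma=O_P(\ell)$.

### 3. Remote valleys

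Let $1\le\theta\le\ell^2$. Call an excursion of the right half of $X$ above its future infimum a *trap* if

$$L^{1/10}\le h\le L^{2/5},\qquad\theta h^2\le\zeta\le2\theta h^2 .$$

The number of traps is Poisson with mean $\mu=c_0\ln L/\sqrt\theta$, where $c_0>0$ is a numerical constant.

Given $K\ge1$, put $I_0=[-Kh^2,Kh^2]$ and $I_1=\zeta+I_0$. Call a trap *good* if its excursion starts in $I_0$ and

$$\{X\le2h\}\subset I_0\cup I_1,\qquad Z_1:=\int_{I_1}e^{-X}\ge e^{-h}/K .\tag{D3}$$

We claim that the mean number of traps that are not good is at most $\delta_K\mu$, where $\delta_K\to0$ as $K\to\infty$, uniformly in $L$ and $\theta$.

By the Mecke formula [25], this mean is computed by inserting an independent excursion of duration $\zeta$ into a copy $\tilde X$ of $X$, at its last passage through $h$, and integrating against the intensity. Let $\chi$ be the largest distance from the nearer end of the excursion at which its height is at most $h$. The excursion starts in $[0,\tilde\lambda_{2h}]$, and

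$$\{X\le2h\}\subset[-\tilde\lambda_{2h},\,\tilde\lambda_{2h}+\chi]\cup[\zeta-\chi,\,\zeta+\tilde\lambda_{2h}].$$

Each half of a three-dimensional bridge, read from its endpoint, has density at most $2^{3/2}$ with respect to Brownian motion. Hence $\chi/h^2$ obeys a tail bound of the form (C2), as does $\tilde\lambda_{2h}/h^2$.

After the excursion, $X-h$ is a Bessel process. It stays below 1 for a time $\sigma'$ distributed as $\sigma_1$, on an interval contained in $[\zeta,\zeta+\tilde\lambda_{2h}]$. The trap is therefore good as soon as $\tilde\lambda_{2h}+\chi\le Kh^2$ and $\sigma'\ge e/K$. This proves the claim.

Assume from now on that $\theta\ge7K$. For a good trap and large $L$, the interval $I_1$ lies in $\Omega$, to the right of $I_0$, and $X\ge h$ on it. Thus $Z_1\le Le^{-L^{1/10}}$, which is at most $Z/2$ with probability tending to one.

A jump from $I_1$ to $I_0$ has its length in

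$$\Delta=[\zeta-2Kh^2,\,\zeta+2Kh^2]\subset[\theta h^2/2,\,3\theta h^2].$$

Any other exit from $I_1$ lands above the level $2h$. Hence $D(\mathbf 1_{I_1})\le Z_1\int_\Delta w+Le^{-2h}$. By (4) and (D3), for all good traps and all $w$ at once,

$$\gamma\le2\int_\Delta w+2KL\,e^{-L^{1/10}}.\tag{D4}$$

### 4. Proof of Theorem 3(b) and of the lower bound in (c)

For (b), take $\theta=\delta\ell^2$, so that $\mu\to c_0/\sqrt\delta$. Choose $\delta$ small and then $K$ large. A good trap then exists with probability as close to one as we wish.

Fix a jump length $\eta>0$, and consider the traps with $\eta\in\Delta$. They have $h^2\in[\eta/3\theta,\,2\eta/\theta]$, a range over which $\int dh/h=\frac12\ln6<1$. At given $h$, their duration lies in an interval of length $4Kh^2$, where the intensity of traps is at most $(\theta h^2)^{-3/2}$. Their mean number is thus at most $4K\theta^{-3/2}$. Since $w$ does not depend on the landscape,

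$$\Big\langle\sum_{\rm traps}\int_\Delta w\Big\rangle\le4K\theta^{-3/2}=\frac{4K}{\delta^{3/2}\ell^3}.$$

Markov's inequality and (D4) give $\gamma=O_P(\ell^{-3})$, with constants independent of $w$. This proves (b).

For the lower bound in (c), fix $K$ large and take $\theta=7K$, so that $\mu$ is proportional to $\ln L$. With probability at least $1-4\delta_K-o(1)$, there are at least $3\mu/4$ traps, of which at most $\mu/4$ are not good.

Take two good traps, at levels $h<h'$. The first excursion ends before the second begins, so $\theta h^2\le Kh'^2$. Hence $h'^2\ge7h^2$, and the two intervals $\Delta$ are disjoint. For every density $w$, one of the good traps therefore has $\int_\Delta w\le2/\mu$. By (D4), $\sup_w\gamma=O_P(1/\ell)$. Together with (C1), this completes the proof of Theorem 3.

## References

[1] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller, J. Chem. Phys. **21**, 1087 (1953).

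[2] A. D. Chepelianskii, S. N. Majumdar, H. Schawe and E. Trizac, *Metropolis Monte Carlo sampling: convergence, localization transition and optimality*, arXiv:2207.10488.

[3] A. D. Chepelianskii et al., *Singular relaxation of a random walk in a box with a Metropolis Monte Carlo dynamics*, arXiv:2303.08535.

[4] A. Patrón, A. D. Chepelianskii, A. Prados and E. Trizac, *On the optimal relaxation rate for the Metropolis algorithm in one dimension*, arXiv:2402.11267.

[5] Ya. G. Sinai, Theory Probab. Appl. **27**, 256 (1982).

[6] P. Le Doussal, C. Monthus and D. S. Fisher, Phys. Rev. E **59**, 4795 (1999).

[7] A. Bovier and A. Faggionato, Ann. Probab. **36**, 198 (2008).

[8] R. Holley and D. Stroock, Commun. Math. Phys. **115**, 553 (1988).

[9] J. S. Liu, Stat. Comput. **6**, 113 (1996).

[10] Y. F. Atchadé and F. Perron, Statistics **41**, 77 (2007).

[11] P. Plecháč and G. Simpson, *Sampling from rough energy landscapes*, arXiv:1903.09998.

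[12] J. Vogrinc and W. S. Kendall, Ann. Appl. Probab. **31**, 972 (2021).

[13] G. B. Sorkin, Algorithmica **6**, 367 (1991).

[14] J. E. Rowe and D. Hidović, in *Proc. GECCO 2004*, Lecture Notes in Computer Science **3102**, 725.

[15] Y. Guan and S. M. Krone, Ann. Appl. Probab. **17**, 284 (2007).

[16] M. Dietzfelbinger, J. E. Rowe, I. Wegener and P. Woelfel, *Tight bounds for blind search on the integers*, arXiv:0802.2852.

[17] D. Rudolf and M. Ullrich, Electron. Commun. Probab. **18**, no. 49 (2013).

[18] C. Leuridan, Probab. Theory Relat. Fields **148**, 457 (2010); arXiv:1004.5530.

[19] J. Pitman and W. Tang, Electron. J. Probab. **23**, no. 60 (2018).

[20] I. V. Denisov, Theory Probab. Appl. **28**, 821 (1984).

[21] J.-P. Imhof, J. Appl. Probab. **21**, 500 (1984).

[22] J. W. Pitman, Adv. Appl. Probab. **7**, 511 (1975).

[23] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, 1999).

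[24] E. Sparre Andersen, Math. Scand. **2**, 195 (1954).

[25] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Theorem 4.1.
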